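# A Short Proof of the Relations amongst the Complexity Measures $\xi$, $\sigma$ and $\bar\chi$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a real matrix of full row rank with $n$ columns, Lara and Tunçel placed their complexity measure $\xi$ between Ye's measure $\sigma$ and a multiple of $\rho_2=1/\bar\chi_2$. We give a short proof of this theorem from the definitions. One inner-product inequality bounds the 1-norm of every weighted projection onto a subspace, and one choice of weights shows that the bound is exact. The proof uses neither linear programming duality nor the characterization of $\bar\chi$ by bases. One inequality in the printed theorem is false because a factor $1/\sqrt n$ is missing. We prove the corrected statement, whose constants are best possible. The same argument gives the formula of Lara and Tunçel for $\bar\chi_\infty$, which holds exactly when the null space is not spanned by unit vectors.

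**Keywords:** linear inequality systems, condition numbers, complexity measures, weighted least squares, elementary vectors

**AMS Subject Classification:** 90C05, 90C60, 15A60, 65F35

## 1 Introduction, Definitions and Notation

Throughout, $A\in\mathbb R^{m\times n}$ has rank $m\ge1$. We write $S:=\mathcal N(A)$, so that $S^\perp=\mathcal R(A^T)$. The all-ones vector is $e$ and the $i$th unit vector is $e_i$. For a linear subspace $L\subseteq\mathbb R^n$, put

$$F(L):=\{x\in L:\ e^Tx=1,\ x\ge0\},\qquad B(L):=\{j:\ x_j>0\text{ for some }x\in F(L)\}.$$

The sets $F(S)$ and $F(S^\perp)$ are the solution sets of a primal-dual pair of feasibility problems in Karmarkar's form. The sets $B(S)$ and $B(S^\perp)$ form its strict complementarity partition.

A nonzero $g\in L$ is *elementary* if no nonzero vector of $L$ has support strictly contained in that of $g$. These are the vectors with minimal sign patterns used in [6]. Indeed, if a nonzero $z\in L$ has strictly smaller support, we can move from $g$ along $z$ or $-z$ until an entry first vanishes, which gives a smaller nonzero sign pattern. The converse is immediate.

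Ye's measure [18] and the measure of Lara and Tunçel [6] are built from

$$\sigma_P(L):=\min_{j\in B(L)}\ \max_{x\in F(L)}x_j,\qquad \xi_P(L):=\min\{g_j:\ g\in F(L)\text{ elementary},\ g_j>0\}.$$

A minimum over the empty set is taken to be 1, so both numbers lie in $(0,1]$. We set

$$\sigma(A):=\min\{\sigma_P(S),\sigma_P(S^\perp)\},\qquad \xi(A):=\min\{\xi_P(S),\xi_P(S^\perp)\}.$$

A *signing* replaces $A$ by $AE$ and $L$ by $EL$, where $E$ is diagonal with diagonal entries $\pm1$. An underline denotes the minimum of a measure over all signings. Since $(EL)^\perp=EL^\perp$, we have $\underline\sigma(A)=\min\{\underline\sigma_P(S),\underline\sigma_P(S^\perp)\}$, and likewise for $\underline\xi(A)$. Every vector becomes nonnegative under some signing. Hence, for $L\ne\{0\}$,

$$\frac1{\underline\xi_P(L)}=\max\{\|g\|_1:\ g\text{ elementary in }L,\ g_i=1\text{ for some }i\}.\tag{1}$$

Let $\mathcal D$ be the set of $n\times n$ diagonal matrices with positive diagonal, and let $X:=\{Du:\ u\in S,\ D\in\operatorname{cl}(\mathcal D)\}$. For $p\in[1,\infty]$, define

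$$\bar\chi_p(A):=\sup_{D\in\mathcal D}\|A^T(ADA^T)^{-1}AD\|_p,\qquad \rho_p(A):=\inf\{\|v-r\|_p:\ v\in S^\perp,\ \|v\|_p=1,\ r\in X\}.$$

The finiteness of $\bar\chi_2$ is due to Dikin [3], Stewart [11] and Todd [13]. This measure governs the running time of the algorithm of Vavasis and Ye [17].

The main theorem of Lara and Tunçel [6, Theorem 4.3] relates all these measures. Its correct form, proved below as Theorem 4.1, is

$$\tfrac1{\sqrt n}\underline\xi(A)=\tfrac1{\sqrt n}\underline\sigma(A)\le\tfrac1{\sqrt n}\rho_2(A)\le\underline\xi(A)=\underline\sigma(A)\le\xi(A)\le\sigma(A).$$

The printed version has $\rho_2(A)$ in place of $\rho_2(A)/\sqrt n$. It therefore asserts $\rho_2(A)\le\underline\xi(A)$, which is false: for $A=(1\ \ 1)$ we have $\underline\xi(A)=1/2$ and $\rho_2(A)=1/\sqrt2$. Every other relation in the printed chain follows from the chain above, and its lower bound on $\rho_2(A)$ is improved by the factor $\sqrt n$.

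The proof in [6] has two parts. It obtains $\underline\xi=\underline\sigma$ by reading a signing off an optimal dual solution of a linear program. It then quotes the comparison of $\underline\sigma$ with $\rho_2$ from Todd, Tunçel and Ye [14, Theorem 2], to whom that comparison is due. (We follow [6] in this attribution and have not checked the constants against the text of [14].) The companion formula [6, Theorem 4.2] rests on the characterization of $\bar\chi_p$ as a maximum over the bases of $A$. It also uses the identity $\rho_p=1/\bar\chi_p$, derived in [6] from results of O'Leary [8] and of Megiddo and Shub [7].

Among later works, Dadush, Huiberts, Natura and Végh [2] compare $\bar\chi_2$ with ratios of entries of elementary vectors; see also the survey [4]. Peña, Vera and Zuluaga [10] express $\bar\chi_2$ as a maximum of Hoffman constants over signings. Both developments use characterizations of $\bar\chi$ by submatrices, and neither comparison involves $\sigma$.

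We replace both parts of the proof in [6] by one cycle of three inequalities, which passes through the 1-norm of a weighted projection. No basis, determinant or dual linear program appears. Besides elementary linear algebra, we use only that a linear function on a nonempty polytope is maximized at a vertex, and the textbook relations

$$\|M^T\|_\infty=\|M\|_1,\qquad \|M\|_1\le\sqrt n\,\|M\|_2,\qquad \|M\|_2^2\le\|M\|_1\|M\|_\infty\tag{2}$$

for $M\in\mathbb R^{n\times n}$. The results are those of [6, 14], apart from the corrections and small refinements. Our contribution is the proof.

Section 2 proves two classical facts about weighted projections. Section 3 contains the cycle of inequalities. In Section 4 we deduce the main theorem and its companion, and show that the constants are sharp.

## 2 Weighted Projections and $\bar\chi$

For $D\in\mathcal D$, let $\Pi(L,D)\,c$ be the point $x\in L$ minimizing $(x-c)^TD(x-c)$. The optimality condition is $D(c-x)\in L^\perp$, so $\Pi(L,D)$ is the projection onto $L$ along $D^{-1}L^\perp$. Its transpose is the projection onto $DL$ along $L^\perp$. That is,

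$$\Pi(L,D)^T=I-\Pi(L^\perp,D^{-1}).\tag{3}$$

Define

$$\beta_p(L):=\sup_{D\in\mathcal D}\|\Pi(L,D)\|_p.$$

Since $\Pi(S^\perp,D)=A^T(ADA^T)^{-1}AD$, we have $\bar\chi_p(A)=\beta_p(S^\perp)$.

Part (a) of the next lemma is due to Stewart [11] and O'Leary [8] for $p=2$, and to Lara and Tunçel [6] in general. Part (b) is due to Gonzaga and Lara [5]. The argument with angles is classical; see [1, 12].

**Lemma 2.1** *(a) For every $p\in[1,\infty]$, $\rho_p(A)=1/\bar\chi_p(A)$.*

*(b) If $\{0\}\ne L\ne\mathbb R^n$, then $\beta_2(L)=\beta_2(L^\perp)$.*

**Proof.** Let $\Pi\neq0$ be a projection. Every vector is uniquely of the form $v-r$ with $v\in\mathcal R(\Pi)$ and $r\in\mathcal N(\Pi)$, and $\Pi$ maps it to $v$. Therefore

$$\frac1{\|\Pi\|_p}=\inf\{\|v-r\|_p:\ v\in\mathcal R(\Pi),\ \|v\|_p=1,\ r\in\mathcal N(\Pi)\}.$$

For (a), take $\Pi=\Pi(S^\perp,D)$ and then the infimum over $D$. The null spaces $D^{-1}S$ have a union that is dense in $X$.

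For (b), let $p=2$ and $\Pi\ne0,I$. The right-hand side is then the sine of the smallest angle between $\mathcal R(\Pi)$ and $\mathcal N(\Pi)$, which is symmetric in the two subspaces. So $\|\Pi\|_2=\|I-\Pi\|_2$, and (3) gives the claim. $\square$

## 3 A Common Characterization of $\underline\xi_P$ and $\underline\sigma_P$

We prove $\underline\xi_P\le\underline\sigma_P\le1/\beta_1\le\underline\xi_P$, with one lemma for each inequality. The first lemma and its proof are from [6].

**Lemma 3.1** *For every subspace $L$, $\xi_P(L)\le\sigma_P(L)$.*

**Proof.** We may assume $F(L)\ne\emptyset$. Then $\sigma_P(L)$ is a positive entry of some vertex $x$ of $F(L)$, and it suffices to show that $x$ is elementary. Suppose a nonzero $z\in L$ has support strictly contained in that of $x$. Then $w:=z-(e^Tz)x$ is nonzero, and $x\pm\epsilon w\in F(L)$ for small $\epsilon>0$. This is impossible for a vertex. $\square$

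The second lemma is the main step. We choose the signing that makes the residual of a least squares problem nonnegative, and then test the residual against a point of $F(L)$. Bounding a variable by such an inner product is familiar from Ye's analysis [18]. It is also the easy half of the dual characterizations of $\sigma$ in [9, 15].

**Lemma 3.2** *For every subspace $L$,*

$$\beta_1(L)\le\frac1{\underline\sigma_P(L)}\qquad\text{and}\qquad\beta_\infty(L^\perp)\le\max\Big\{1,\ \frac1{\underline\sigma_P(L)}-1\Big\}.$$

**Proof.** Write $s:=\underline\sigma_P(L)$. Take $D\in\mathcal D$ and $c$ with $\|c\|_\infty\le1$. Let $v:=\Pi(L^\perp,D)\,c$ and $r:=c-v$, so that $v\in L^\perp$ and $Dr\in L$. Applying one signing to all of $L,c,v,r$ preserves these relations, the norms and $s$. So we may assume $r\ge0$.

Suppose $r_i>0$. The nonnegative vector $Dr\in L$ shows that $i\in B(L)$, so some $x\in F(L)$ has $x_i\ge s$. Since $x^Tv=0$,

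$$x_ir_i\ \le\ x^Tr\ =\ x^Tc\ \le\ x_ic_i+(1-x_i).$$

Dividing by $x_i$ gives $r_i-c_i\le1/s-1$. As $v_i=c_i-r_i\le1$, we obtain

$$0\le r_i\le1/s\qquad\text{and}\qquad|v_i|\le\max\{1,\ 1/s-1\}.$$

These bounds also hold when $r_i=0$, because then $v_i=c_i$.

The bound on $v$ is the second claim. By (3), $r=\Pi(L,D^{-1})^Tc$, so the bound on $r$ gives $\|\Pi(L,D^{-1})\|_1\le1/s$. This is the first claim. $\square$

The third lemma recovers an elementary vector by letting some weights tend to zero. Such limits are a standard device [7, 8, 11], and lower bounds on $\bar\chi$ from elementary vectors go back to Vavasis [16] (see [2]).

**Lemma 3.3** *For every subspace $L\ne\{0\}$, $\beta_1(L)\ge1/\underline\xi_P(L)$.*

**Proof.** Let $g$ be elementary in $L$ with $g_i=1$, and let $J:=\operatorname{supp}(g)\setminus\{i\}$. Define $D\in\mathcal D$ by $D_{jj}:=\epsilon$ for $j\in J$ and $D_{jj}:=1$ otherwise. Let $x:=\Pi(L,D)\,e_i$. Since $g$ agrees with $e_i$ outside $J$, the minimizing property of $x$ gives

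$$\sum_{j\notin J}(x_j-g_j)^2\ \le\ (x-e_i)^TD(x-e_i)\ \le\ (g-e_i)^TD(g-e_i)\ \le\ \epsilon\|g\|_2^2.$$

Because $g$ is elementary, no nonzero vector of $L$ is supported in $J$. So $z\mapsto(\sum_{j\notin J}z_j^2)^{1/2}$ is a norm on $L$, and $x\to g$ as $\epsilon\to0$. Since $\|x\|_1\le\beta_1(L)$ for every $\epsilon>0$, we get $\|g\|_1\le\beta_1(L)$. Now apply (1). $\square$

**Theorem 3.1** *For every subspace $L\ne\{0\}$,*

$$\underline\xi_P(L)=\underline\sigma_P(L)=\frac1{\beta_1(L)}.$$

**Proof.** Lemma 3.1, applied to every signing of $L$, gives $\underline\xi_P(L)\le\underline\sigma_P(L)$. Lemmas 3.2 and 3.3 give $\underline\sigma_P(L)\le1/\beta_1(L)\le\underline\xi_P(L)$. $\square$

## 4 Relations amongst the Complexity Measures

If $m=n$, then $S=X=\{0\}$ and $\Pi(S^\perp,D)=I$, and every measure of $A$ defined in Section 1 equals 1. Both theorems below are then clear, so in their proofs we assume $m<n$.

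**Theorem 4.1** *Let $A\in\mathbb R^{m\times n}$ have rank $m\ge1$. Then $\rho_2(A)=1/\bar\chi_2(A)$, and*

$$\tfrac1{\sqrt n}\underline\xi(A)=\tfrac1{\sqrt n}\underline\sigma(A)\le\tfrac1{\sqrt n}\rho_2(A)\le\underline\xi(A)=\underline\sigma(A)\le\xi(A)\le\sigma(A).$$

**Proof.** Theorem 3.1, applied to $S$ and $S^\perp$, shows that $\underline\xi(A)=\underline\sigma(A)$. Call this number $t$. We have $t\le\xi(A)$ by definition and $\xi(A)\le\sigma(A)$ by Lemma 3.1. By Lemma 2.1(a), it remains to prove

$$\bar\chi_2(A)\le1/t\le\sqrt n\,\bar\chi_2(A).$$

Lemma 3.2 gives $\beta_1(S^\perp)\le1/t$ (take $L=S^\perp$) and $\beta_\infty(S^\perp)\le1/t$ (take $L=S$). So, by (2),

$$\bar\chi_2(A)^2\le\beta_1(S^\perp)\,\beta_\infty(S^\perp)\le1/t^2.$$

For the other inequality, choose $L\in\{S,S^\perp\}$ with $\underline\xi_P(L)=t$. By Theorem 3.1, (2) and Lemma 2.1(b),

$$1/t=\beta_1(L)\le\sqrt n\,\beta_2(L)=\sqrt n\,\bar\chi_2(A).\qquad\square$$

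The same lemmas give the companion result [6, Theorem 4.2], where $\underline\xi_P(S)$ is written $\underline\xi_P(A)$.

**Theorem 4.2** *Let $A\in\mathbb R^{m\times n}$ have rank $m\ge1$. Then*

$$\bar\chi_\infty(A)=\max\Big\{1,\ \frac1{\underline\xi_P(S)}-1\Big\}.$$

*If $S$ is not spanned by a (possibly empty) set of unit vectors $e_j$, then*

$$\underline\xi_P(S)=\frac1{\bar\chi_\infty(A)+1}=\frac{\rho_\infty(A)}{1+\rho_\infty(A)}.\tag{4}$$

**Proof.** In the first formula, "$\le$" follows from Lemma 3.2 and Theorem 3.1. For "$\ge$", note that the nonzero projection $\Pi(S^\perp,D)$ has norm at least 1. Moreover, by (3),

$$\|\Pi(S^\perp,D)\|_\infty\ge\|\Pi(S,D^{-1})\|_1-1.$$

Take the supremum over $D$ and apply Theorem 3.1.

The elementary vectors span $S$, since the support of any nonzero vector of $S$ can be reduced by subtracting one of them. So under the extra hypothesis, some elementary vector has at least two nonzero entries, and $\underline\xi_P(S)\le1/2$. The first formula and Lemma 2.1(a) now give (4). $\square$

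The extra hypothesis is not stated in [6], but it is necessary. If $S$ is spanned by unit vectors, then $\underline\xi_P(S)=\bar\chi_\infty(A)=1$ and (4) fails.

Outside this degenerate case, the printed inequality $\rho_2(A)\le\underline\xi(A)$ fails for every $A$. Indeed, $t:=\underline\xi(A)$ is then at most $1/2$, so Lemma 3.2 gives $\beta_\infty(S^\perp)\le1/t-1$. The proof of Theorem 4.1 then yields $\rho_2(A)\ge t/\sqrt{1-t}>t$.

Finally, neither constant in $\underline\xi(A)\le\rho_2(A)\le\sqrt n\,\underline\xi(A)$ can be improved. Let $n\ge2$ and $A=w^T$ with $w>0$. Up to scaling, the elementary vectors are $w$ in $S^\perp$ and $w_je_i-w_ie_j$ ($i\neq j$) in $S$. Hence $\underline\xi(A)=\min_jw_j/\|w\|_1$. With $y:=Dw$, we have $\Pi(S^\perp,D)=wy^T/(w^Ty)$, so

$$\bar\chi_2(A)=\sup_{y>0}\frac{\|w\|_2\|y\|_2}{w^Ty}=\frac{\|w\|_2}{\min_jw_j}.$$

Thus $\rho_2(A)/\underline\xi(A)=\|w\|_1/\|w\|_2$, and this ratio takes every value in $(1,\sqrt n]$.
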